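# A Gauss-Seidel Procedure for Ergodic Cost Markov Games Without Recurrence Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a Gauss-Seidel procedure for finite-state zero-sum Markov games with ergodic cost. Whenever the ergodic equation has a solution, the procedure converges to one, for every sequence of orderings of the states and with no parameter to tune. It finds the value and feedback controls to accuracy $\epsilon$ in $O(H/(L\epsilon)+B\log(2+H/\epsilon))$ sweeps. Here $H$ is the initial span distance to a solution, and, under all controls, the mean number of the first $s$ transitions that go against the ordering is at most $s/L+B$. One can always take $L=B=1$. Among local procedures, which apply the same rule at every state, the first term is optimal, and Jacobi procedures need order $H/\epsilon$ iterations on the same problems. Under an error bound the convergence is geometric, with a corresponding acceleration. A simpler procedure computes a state-dependent value whenever the vanishing discount limit exists. We also show that Kushner's ergodic Gauss-Seidel procedure can converge to the wrong value.**

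**Key words.** Stochastic games, ergodic cost, Gauss-Seidel procedure, value iteration, rate of convergence

## I. Introduction

Two players control a Markov chain on the states $1,\dots,N$. At state $i$ the minimizer chooses $u_i$ and the maximizer chooses $v_i$, from compact metric spaces that may depend on $i$. The transition probabilities $p_{ij}(u_i,v_i)$ and the costs $k_i(u_i,v_i)$ are continuous. Write $P(u,v)$ and $K(u,v)$ for the stochastic matrix and the cost vector under feedback controls $u,v$. The Isaacs condition is assumed throughout: for every vector $x$,

$$T_i(x):=\min_{u_i}\max_{v_i}\Big[k_i+\sum_jp_{ij}x_j\Big]=\max_{v_i}\min_{u_i}\Big[k_i+\sum_jp_{ij}x_j\Big].\tag{1.1}$$

This covers all games with finitely many actions, the controls then being mixed actions.

Let $\mathbf e$ be the vector of ones, $\|x\|=\max_i|x_i|$, and $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. Vector inequalities, including strict ones, hold in every component. The map $T$ preserves order, and $T(x+c\mathbf e)=T(x)+c\mathbf e$. If $u$ is optimal for the minimizer in $T(y)$ and $v$ is optimal for the maximizer in $T(x)$, then

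$$T(x)-T(y)\le P(u,v)(x-y).\tag{1.2}$$

The *ergodic equation* is

$$T(h)=h+\gamma\mathbf e.\tag{1.3}$$

When it has a solution, $\gamma$ is the value of the game with long-run average cost.

Kushner [9] proved that the Gauss-Seidel form of value iteration converges for discounted games. For the ergodic cost, [9, Theorem 3.2] asserts convergence to the value under a Doeblin condition on a modified transition matrix. Section III shows that the limit in that theorem need not be the value. Bertsekas [5] gave a convergent Gauss-Seidel method for control problems in which one state is recurrent under all policies, using a suitably small stepsize. It was adapted to irreducible risk-sensitive problems in [3]. Asynchronous schemes with diminishing stepsizes converge for weakly communicating control problems [17]. An anchored Gauss-Seidel method for discounted control problems is in [10].

More is known for Jacobi procedures. Damped relative value iteration converges exactly when (1.3) is solvable [1, Theorem 15]. If $H$ is the span distance from the initial vector to a solution, then $O(H/\epsilon)$ iterations give the value to within $\epsilon$ [2]. For control problems, anchored iteration makes the residual of (1.3) at most $\epsilon$ in $O(H/\epsilon)$ iterations, and there is a matching lower bound under a linear span condition [11]. The multichain case is treated in [18]. Under an error bound with constant $\kappa$, restarted anchored iteration needs $O(\kappa\log(1/\epsilon))$ iterations [19]. Values of finite games can also be approximated in polynomial time by a quite different search method [4]. Our concern is with successive substitution, and with iteration counts that have no explicit dependence on $N$.

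To express the advantage of successive substitution, we need a measure of the quality of the orderings. Let an ordering of the states be given for each $n\ge1$. The $n$th *sweep* of a map $F$ visits the states in that order and replaces $x_i$ by $F_i(x)$, always using the current vector. Given controls $(u_i^n,v_i^n)$, define a chain on pairs $(i,n)$ as follows. The next state $j$ is drawn from $p_{ij}(u_i^n,v_i^n)$. The chain moves to $(j,n)$ if $j$ strictly precedes $i$ in the $n$th ordering. Otherwise it moves to $(j,n-1)$, and the transition is called *stale*. The chain stops when $n=0$. Let $L>0$ and $B\ge1$ be such that

$$E[\text{number of stale transitions among the first }s]\le s/L+B\tag{1.4}$$

for all $s$, all initial pairs and all controls. This is no restriction, since $L=B=1$ always works. The procedures do not use $L$ or $B$.

The main result is Theorem 3.1. Assuming only that (1.3) is solvable, it gives convergence for all orderings, with $O(H/(L\epsilon)+B\log(2+H/\epsilon))$ sweeps for accuracy $\epsilon$ in the value and the controls. Under the error bound, the count is $O((\kappa/L+B)\log(2+H/\epsilon))$. Thus the factors $H/\epsilon$ and $\kappa$ in the Jacobi bounds are divided by $L$, at the price of the terms in $B$. To our knowledge, both the convergence in this generality and the accelerated bounds are new.

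Section II gives an estimate for discounted sweeps and applies it to games whose value depends on the initial state. Section III contains the main theorem, a consequence for discount factors near one, and a lower bound for local procedures.

Several ingredients have precedents. The initial bounds on $\gamma$ are Odoni's [13]. The monotone tests that improve them are related to the lifting method of [7] and the certificates of [2]. Repeatedly solving a discounted problem centered at the current vector is the proximal point idea [15], and restarting under an error bound is used in [19]. The additional device here is to leave uncorrected any residual that lies between the current bounds on $\gamma$. As a result, an incomplete Gauss-Seidel computation can never increase the span distance to any solution of (1.3).

## II. Discounted Sweeps and the Vanishing Discount

Let $t\ge1$ be an integer and put $\rho=t/(t+1)$. We will sweep maps of the form

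$$F_i(x)=w_i+\rho f\big(T_i(x)-w_i\big),\tag{2.1}$$

where $w$ is a fixed vector and $f$ is nondecreasing with Lipschitz constant one. By (1.2),

$$F_i(x)-F_i(y)\le\rho\max_{u_i,v_i}\sum_jp_{ij}(u_i,v_i)(x_j-y_j)^+.\tag{2.2}$$

So $F$ is an order-preserving contraction, with a unique fixed point $x^*$. Iterating $F$ shows that $F(\zeta)\le\zeta$ implies $x^*\le\zeta$, and that $F(\zeta)\ge\zeta$ implies $x^*\ge\zeta$.

The number of sweeps will be decided by an auxiliary vector. Start with $Z=\mathbf e$ and, in the same orderings as for $x$, sweep

$$Z_i\leftarrow\rho\max_{u_i,v_i}\sum_jp_{ij}(u_i,v_i)Z_j.\tag{2.3}$$

A *block* is a run of consecutive sweeps that begins with $Z=\mathbf e$ and ends with the first sweep after which $Z\le\mathbf e/8$.

**Lemma 2.1.** (a) *A block has at most $\min\{3t,\ 64t/L+17B\}$ sweeps.*

(b) *Let $x$ be the result of a block for (2.1) started at $x^0$, and let $c\ge0$. If $F(\zeta)\le\zeta$ and $x^0\le\zeta+c\mathbf e$, then $x\le\zeta+c\mathbf e/8$. If $F(\zeta)\ge\zeta$ and $x^0\ge\zeta-c\mathbf e$, then $x\ge\zeta-c\mathbf e/8$. In particular,*

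$$\|x-x^*\|\le\|x^0-x^*\|/8.\tag{2.4}$$

**Proof.** Each sweep multiplies $\max_iZ_i$ by at most $\rho$, and $\rho^t\le1/2$. Hence $3t$ sweeps suffice.

Next run (2.3) for $m$ sweeps, and use its maximizing controls in the chain on pairs, started at state $i$ in the last of these sweeps. Let $\tau$ be the number of transitions up to and including the $m$th stale one. Then $\tau\le mN$, and successive substitution gives $Z_i=E\rho^\tau$. By (1.4) and Markov's inequality,

$$Z_i\le\rho^{4t}+\Pr\{\tau\le4t\}\le\frac1{16}+\frac{4t/L+B}{m}.$$

This is at most $1/8$ for $m=\lceil64t/L+16B\rceil$, which proves (a).

By (2.2) and (2.3), the inequality $x\le\zeta+cZ$ is preserved whenever the same component of $x$ and $Z$ is updated. This gives the first assertion of (b), and the second is symmetric. Taking $\zeta=x^*$ gives (2.4). ■

Let $\bar V(t)$ be the normalized value of the game with discount factor $\rho$. It is the unique solution of

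$$T\big(t\bar V(t)\big)=t\bar V(t)+\bar V(t).\tag{2.5}$$

Choose any $V^0$. For $r\ge1$, obtain $V^r$ from $V^{r-1}$ by one block, with $t=2^r$, of the sweeps $V_i\leftarrow T_i(tV)/(t+1)$.

**Theorem 2.1.** *If $\bar V(t)\to\chi$ as $t\to\infty$, then $V^r\to\chi$ for all orderings. At most $128\cdot2^r/L+17Br$ sweeps are used to compute $V^r$. If $\|\bar V(t)-\chi\|\le At^{-\alpha}$ for all $t$, where $0<\alpha\le1$, then*

$$\|V^r-\chi\|\le8^{-r}\|V^0-\chi\|+\tfrac32A\,2^{-r\alpha}.$$

**Proof.** In the variable $tV$, the sweeps have the form (2.1) with $w=0$ and $f$ the identity. By (2.4),

$$\|V^r-\chi\|\le\tfrac18\|V^{r-1}-\chi\|+\tfrac98\|\bar V(2^r)-\chi\|.$$

Iterating gives the convergence, and also the estimate, since $2^\alpha/8\le1/4$. The count follows from Lemma 2.1(a). ■

**Finite games.** With finitely many actions, $\bar V(t)$ has a convergent expansion in fractional powers of $1/t$ for large $t$ [6]. Its limit $\chi$ is the value of the average cost game [12]. So Theorem 2.1, with some $A$ and $\alpha$, applies to every finite game.

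If, in addition, only one player has a choice at each state, then $T$ is piecewise affine. By [8], there are then vectors $h,\chi$ with

$$T(h+s\chi)=h+(s+1)\chi,\qquad s\ge0.\tag{2.6}$$

The contraction $\rho T$ moves $h+t\chi$ by $(1-\rho)\|h\|$. Hence $\|\bar V(t)-\chi\|\le2\|h\|/t$, and we can take $\alpha=1$.

**An example of (1.4).** Give each state a level $\ell(i)\in\{0,\dots,J-1\}$, and sweep by increasing level. Suppose that, under all controls, each transition has probability at least $1-\delta$ of lowering the level by one of $1,\dots,q$ modulo $J$, where $q<J$. Models of wear and replacement can have this form.

For such a transition from $i$ to $j$, the indicator of staleness is at most $[q+\ell(j)-\ell(i)]/J$. For any other transition it is at most $2+[\ell(j)-\ell(i)]/J$. Summing along the path gives (1.4) with $1/L=q/J+2\delta$ and $B=1$.

## III. The Ergodic Cost Problem

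**The direct procedure.** The iteration [9, (3.8)] subtracts the value at a reference state from the old components, but not from those already updated in the sweep. The average cost is therefore deducted only on stale transitions, and this changes the problem.

For an example, take $N=2$, $p_{ij}=1/2$, $k_1=k_2=1$, and reference state 1. With $\omega^n=W_2^n-W_1^n$, the iteration is

$$W_1^{n+1}=1+\tfrac12\omega^n,\qquad W_2^{n+1}=1+\tfrac12W_1^{n+1}+\tfrac12\omega^n.$$

Thus $\omega^{n+1}=\frac12+\frac14\omega^n$ and $W^n\to(4/3,2)$. However, $\gamma=1$, and the solutions of (1.3) are the constant vectors.

Now also allow the minimizer to remain at state 1 at cost $7/6$. The value is still 1. We get $\omega^{n+1}=\max\{\frac5{12}+\frac12\omega^n,\ \frac12+\frac14\omega^n\}$, so $W^n\to(7/6,2)$, and the nonoptimal new control is selected in the limit. In both cases the first column of the modified transition matrix is at least $1/4$, so condition [9, (3.10)] holds. Hence [9, Theorem 3.2] is not correct as stated. The discounted result of [9] is unaffected.

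**The Gauss-Seidel procedure.** We maintain a vector $w$, an interval $[a,b]$, feedback controls $\hat u,\hat v$, and an integer $t$. Initially $w=w^0$ is arbitrary and $t=1$. The numbers $a,b$ are the least and greatest components of $T(w^0)-w^0$, and $\hat u,\hat v$ realize $T(w^0)$. If $a=b$, then (1.3) is already solved, so suppose that $a<b$.

To perform a *stage*, put $\Delta=b-a$, $\rho=t/(t+1)$, and

$$S(s)=(s-b)^+-(a-s)^+.$$

Starting from $x=y=z=w$, run one block of the three sweeps

$$x_i\leftarrow w_i+\rho\,S\big(T_i(x)-w_i\big),\tag{3.1}$$

$$z_i\leftarrow w_i+\rho\min\big\{0,\ T_i(z)-w_i-(b-\Delta/3)\big\},\tag{3.2}$$

$$y_i\leftarrow w_i+\rho\max\big\{0,\ T_i(y)-w_i-(a+\Delta/3)\big\}.\tag{3.3}$$

The stage is *accepted* if, at the end of the block,

$$\|x-w\|\le t\Delta/7,\quad\text{and either } z<w\ \text{ or }\ y>w.\tag{3.4}$$

There are three cases.

1. If the stage is accepted and $z<w$, decrease $b$ by $\Delta/3$. Let $\hat u$ consist of the minimizing controls from the last sweep of (3.2), and replace $w$ by $x$.
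2. At any other accepted stage, increase $a$ by $\Delta/3$. Let $\hat v$ consist of the maximizing controls from the last sweep of (3.3), and replace $w$ by $x$.
3. If the stage is rejected, double $t$ and change nothing else.

We count a joint pass of (2.3) and (3.1)–(3.3) as one sweep. It requires three evaluations of (1.1) and one maximization per state.

Write $w^r,a_r,b_r$ for the values after $r$ acceptances, so that $\Delta_r=b_r-a_r=(2/3)^r\Delta_0$. Say that $\hat u$ *guarantees* $b$ if the upper limit of the expected average cost is at most $b$, from every state and against every strategy of the maximizer. The definition for $\hat v$ and $a$ is symmetric. When (1.3) is solvable, define

$$d(x)=\min\{\operatorname{sp}(x-h):h\text{ solves (1.3)}\},\qquad H=d(w^0).$$

The minimum is attained because the solution set is closed and invariant under the addition of constants. Note that $|d(x)-d(y)|\le2\|x-y\|$.

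**Theorem 3.1.** *The following hold for all orderings and all $w^0$. The constants in $O(\cdot)$ are absolute.*

(i) *At all times, $\hat u$ guarantees $b$ and $\hat v$ guarantees $a$. We have $b-a\to0$ if and only if $\bar V(t)\to\gamma\mathbf e$ for some number $\gamma$. In that case $a_r\le\gamma\le b_r$ for all $r$.*

(ii) *Suppose that (1.3) has a solution. Then $a_r,b_r\to\gamma$, and $w^r$ converges to a solution $h^\infty$. For $0<\epsilon<\Delta_0$, the number of sweeps until $b-a\le\epsilon$ is at most $168H/\epsilon$, and is also*

$$O\Big(\frac{H}{L\epsilon}+B\log\Big(2+\frac H\epsilon\Big)\Big).\tag{3.5}$$

(iii) *Suppose in addition that, for some $\kappa\ge1$,*

$$d(x)\le\kappa\operatorname{sp}(T(x)-x)\quad\text{whenever }\|x-w^0\|\le H.\tag{3.6}$$

*Then $\|w^r-h^\infty\|\le d(w^r)\le5\kappa\Delta_r$, and the number of sweeps in (ii) is*

$$O\Big(\Big(\frac\kappa L+B\Big)\log\Big(2+\frac H\epsilon\Big)\Big).\tag{3.7}$$

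**Proof.** *Step 1: the bounds are valid.* We claim that there is always a vector $z$ with

$$P(\hat u,v)z+K(\hat u,v)\le z+b\mathbf e\quad\text{for all }v.\tag{3.8}$$

Initially $z=w^0$ will do. Consider a stage that ends with $z<w$, and put $g=b-\Delta/3$.

The vector in (3.2) never increases during the block. Indeed, the first update of component $i$ gives at most $w_i$. By induction, each later update of that component uses an argument no larger than the preceding one did.

Let $z'\ge z$ be the argument at the last update of component $i$, and let $\hat u_i$ be the minimizing control there. Since $z_i<w_i$, the number $T_i(z')-w_i-g$ is negative. Multiplication by $\rho$ does not decrease it, so $z_i\ge T_i(z')-g$. Hence, for all $v_i$,

$$k_i(\hat u_i,v_i)+\sum_jp_{ij}(\hat u_i,v_i)z_j\le T_i(z')\le z_i+g.$$

This is (3.8) for the new $b$. Summing (3.8) along the path and taking expectations shows that $\hat u$ guarantees $b$. The argument for $\hat v$ and $a$ is symmetric.

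Now let $z$ and $b$ be any vector and number with $T(z)\le z+b\mathbf e$. Add a constant so that $z\ge0$. Then $\zeta=z+tb\mathbf e$ satisfies $\rho T(\zeta)\le\zeta$, so $t\bar V(t)\le\zeta$. With the symmetric argument, this gives, for all $i$,

$$\begin{aligned}T(z)\le z+b\mathbf e&\ \Longrightarrow\ \limsup_t\bar V_i(t)\le b,\\ T(y)\ge y+a\mathbf e&\ \Longrightarrow\ \liminf_t\bar V_i(t)\ge a.\end{aligned}\tag{3.9}$$

Thus $b-a\to0$ implies that $\bar V(t)$ tends to a constant vector. If $\bar V(t)\to\gamma\mathbf e$, then $\gamma$ always lies in $[a,b]$. Also, (1.3) implies $\bar V(t)\to\gamma\mathbf e$.

*Step 2: estimates for one stage.* Let $x^*$ be the fixed point of the map $F$ in (3.1). Suppose that $\gamma\in[a,b]$, and that a vector $h$ and numbers $D,\eta\ge0$ satisfy

$$\|T(h)-h-\gamma\mathbf e\|\le\eta,\qquad h-D\mathbf e\le w\le h.\tag{3.10}$$

We first show that both $x$ and $x^*$ lie in the order interval

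$$\big[\,h-(D+t\eta)\mathbf e,\ \ h+t\eta\mathbf e\,\big].\tag{3.11}$$

Because $\gamma\in[a,b]$, we have $\min\{0,s-\gamma\}\le S(s)\le\max\{0,s-\gamma\}$. Therefore

$$F_i(h+t\eta\mathbf e)\le w_i+\rho\,[h_i-w_i+(t+1)\eta]\le h_i+t\eta,$$

$$F_i(h-(D+t\eta)\mathbf e)\ge w_i+\rho\,[h_i-D-w_i-(t+1)\eta]\ge h_i-D-t\eta.$$

This proves the claim for $x^*$. Lemma 2.1(b), with $c=0$, proves it for $x$.

Next we show that

$$\text{the stage is accepted if }\ D+t\eta\le t\Delta/7.\tag{3.12}$$

The first condition in (3.4) follows from (3.10) and (3.11). Put $c=t(\Delta/6-\eta)$, which is positive. Since $7/48>1/7$, we have $7c/8>D$.

Suppose that $\gamma\le(a+b)/2$, so that $b-\Delta/3\ge\gamma+\Delta/6$. At $\zeta=h-c\mathbf e$, the right side of (3.2) is at most

$$w_i+\rho\,[h_i-w_i-c-c/t]\le h_i-c=\zeta_i.$$

Since $w\le\zeta+c\mathbf e$, Lemma 2.1(b) gives $z\le h-\frac78c\,\mathbf e<w$. If $\gamma>(a+b)/2$, the symmetric argument with (3.3) and $\zeta=h-D\mathbf e+c\mathbf e$ gives $y>w$. This proves (3.12).

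Suppose that $\bar V(t)\to\gamma\mathbf e$. During a run of rejections, $w$ and $\Delta$ are fixed. By (2.5), condition (3.10) holds with $\eta=\Delta/14$ and some $D$, if we take $h=s\bar V(s)$ plus a constant, for a fixed large $s$. By (3.12), the run ends once $t\ge14D/\Delta$. So infinitely many stages are accepted, and (i) is proved.

*Step 3: the residual at an accepted stage.* Put $s_i=T_i(x^*)-w_i$. Since $x_i^*-w_i=\rho S(s_i)$,

$$T_i(x^*)-x_i^*=[s_i-S(s_i)]+(x_i^*-w_i)/t.$$

The term in brackets lies in $[a,b]$. At an accepted stage, (2.4) and (3.4) give $\|x^*-w\|\le\frac87\|x-w\|\le8t\Delta/49$. Consequently

$$\|x-x^*\|\le\frac{t\Delta}{49},\qquad\operatorname{sp}(T(x^*)-x^*)\le\Delta+\frac{16\Delta}{49}\le\frac43\Delta.\tag{3.13}$$

*Step 4: convergence.* From now on, let (1.3) be solvable. For a given $r$, choose a solution $h$ with $h-d(w^r)\mathbf e\le w^r\le h$. By (3.11) with $\eta=0$ and induction, this order interval contains all later vectors $w$ and $x^*$. In particular,

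$$d(w^q)\le d(w^r),\qquad\|w^q-w^r\|\le d(w^r),\qquad q\ge r.\tag{3.14}$$

Let $x^{*,r}$ be the fixed point at the stage that produces $w^{r+1}$. Then also $\|x^{*,r}-w^r\|\le d(w^r)$ and $\|x^{*,r}-w^0\|\le H$. By (3.13), every limit point of the bounded sequence $x^{*,r}$ solves (1.3). Hence $d(x^{*,r})\to0$. By (2.4),

$$d(w^{r+1})\le d(x^{*,r})+2\|w^{r+1}-x^{*,r}\|\le d(x^{*,r})+\tfrac14d(w^r).$$

Thus $d(w^r)\to0$. By (3.14), $w^r$ converges to a solution $h^\infty$, and $\|w^r-h^\infty\|\le d(w^r)$.

*Step 5: the number of sweeps.* Since $T$ is nonexpansive in the span, $\Delta_0\le2H$. By (3.12) with $\eta=0$, and (3.14), a stage can be rejected only if $t<7H/\Delta$. Since $\Delta$ never increases, every stage has $t\le14H/\Delta$.

Consider the stages with $\Delta>\epsilon$. The sum of $t$ over the accepted ones is at most

$$14H\sum_{r:\ \Delta_r>\epsilon}\Delta_r^{-1}\le42H/\epsilon.$$

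At the rejected ones, the values of $t$ are distinct powers of two below $7H/\epsilon$, so their sum is at most $14H/\epsilon$. There are $O(\log(2+H/\epsilon))$ stages of either kind. Lemma 2.1(a) now gives both bounds in (ii).

*Step 6: the geometric rate.* Assume (3.6). We claim that, at the start of every stage,

$$d(w)\le(2\kappa+3t/49)\Delta.\tag{3.15}$$

This holds initially by (3.6), and a rejection preserves it. At an accepted stage, (3.6) applies to $x^*$ by Step 4. Then (3.13) gives

$$d(x)\le\frac43\kappa\Delta+\frac{2t\Delta}{49}=\Big(2\kappa+\frac{3t}{49}\Big)\frac{2\Delta}3,$$

which is (3.15) for the next stage.

If $t\ge49\kappa/2$, then (3.15) gives $d(w)\le t\Delta/7$, and the stage is accepted by (3.12). So $t<49\kappa$ throughout, and $d(w^r)\le5\kappa\Delta_r$. Each block has $O(\kappa/L+B)$ sweeps, and the number of stages was bounded in Step 5. This proves (3.7). ■

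**Discussion of (3.6).** Suppose that some state $j_0$ has mean hitting time at most $R$, where $R\ge1$, from every state and under all feedback controls. Then (1.3) is solvable and (3.6) holds with $\kappa=R$.

To see this, suppose that $-c\mathbf e\le[T(x)-x]-[T(y)-y]\le c'\mathbf e$ with $c,c'\ge0$, and put $\xi=x-y$. By (1.2), $\xi\le P\xi+c\mathbf e$ and $\xi\ge P'\xi-c'\mathbf e$ for two matrices of the form $P(u,v)$. Stopping the two chains at $j_0$ gives

$$\operatorname{sp}(x-y)\le R(c+c').\tag{3.16}$$

Take $x=t\bar V(t)$ and $y=0$. Since $\bar V(t)$ is bounded, (2.5) and (3.16) show that $\operatorname{sp}(t\bar V(t))$ is bounded. Hence $t[\bar V(t)-\bar V_{j_0}(t)\mathbf e]$ has a limit point $h$, which solves (1.3) by (2.5). For any $x$, (3.9) places $\gamma$ between the least and greatest components of $T(x)-x$. So (3.16) with $y=h$ gives (3.6).

This covers the recurrence condition of [5] and each of the Doeblin conditions of [9]. If [9, (1.3)] holds with $m$ steps and lower bound $\delta$, we can take $R=m/\delta$. The modified matrix in [9, (3.10)] describes the chain observed just after its stale transitions, which are at most $N$ steps apart. So under that condition we can take $R=mN/\delta$.

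Condition (3.6) also holds for every finite game with constant value in which only one player has a choice at each state. Here (2.6) supplies a solution of (1.3), and $G(x)=T(x)-x-\gamma\mathbf e$ is piecewise affine. By [14], there are $c,\eta>0$ such that the distance from $x$ to $G^{-1}(0)$ is at most $c\|G(x)\|$ whenever $\|G(x)\|\le\eta$. We have $\|G(x)\|\le\operatorname{sp}(T(x)-x)$, and $d(x)\le3H$ on the set in (3.6). So $\kappa=\max\{1,2c,3H/\eta\}$ works.

**When only the value and controls are wanted.** Suppose that (1.3) has a solution, and choose one with $h-H\mathbf e\le w^0\le h$. The bound (3.5) can then be obtained more simply, and under a weaker form of (1.4). Keep $w=w^0$, omit $x$ and $Z$, and sweep (3.2) and (3.3) with $\rho=1$ until $z<w$ or $y>w$. Update the interval and the control as before, and begin again. Step 1 remains valid.

Let $\bar u,\bar v$ realize $T(h)$, and suppose that $\gamma\le(a+b)/2$. By (1.2) and successive substitution, $m$ sweeps give $z_i-h_i\le-(\Delta/6)E\tau$. Here $\tau$ is as in Lemma 2.1, for a chain in which the minimizer uses $\bar u$. If $s=\lceil12H/\Delta\rceil$ and $m\ge2(s/L+B)$, then $\Pr\{\tau>s\}\ge1/2$, and hence $z<w$. The other case is symmetric, and summing over the stages gives (3.5). For this variant, (1.4) is needed only when the minimizer uses $\bar u$ or the maximizer uses $\bar v$.

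**The residual of a single vector.** The bounds $a$ and $b$ are certified by two different vectors. To get one vector with a small residual, continue (3.1) at an accepted stage for $\lceil\log_8t\rceil$ more blocks. By (2.4) and (3.13), the result has $\operatorname{sp}(T(x)-x)\le3\Delta/2$. For this criterion, our bound thus has a logarithmic factor that the Jacobi bound of [11] does not have.

**Discount factors near one.** For $0<\beta<1$, let $\bar C=T(\beta\bar C)$ be the discounted value. Started at $\bar C+\mathbf e$, the procedure of [9, Theorem 2.1] has error at least $\beta^{nN}$ after $n$ sweeps. For a fixed game it therefore needs at least order $1/(1-\beta)$ sweeps as $\beta\to1$. Under the hitting time condition, Theorem 3.1 makes this dependence logarithmic.

Fix $j_0$, and let $R$ be as above, with $R=\infty$ allowed. Put $R_\beta=\min\{R,1/(1-\beta)\}$. Apply the procedure (3.1)–(3.4), from $w^0=0$, to the game with costs $k_i$ and transition probabilities $\beta p_{ij}+(1-\beta)I_{\{j=j_0\}}$. Define

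$$C^r=w^r-w_{j_0}^r\mathbf e+a_r\mathbf e/(1-\beta).$$

**Theorem 3.2.** *Let $L,B$ satisfy (1.4) for the original game. Then $\|C^r-\bar C\|\le6\Delta_r/(1-\beta)$, and the number of sweeps until this bound is at most $\epsilon$ is*

$$O\Big(\Big(\frac{R_\beta}L+B\Big)\log\Big(2+\frac{\operatorname{sp}(\bar C)}{(1-\beta)\epsilon}\Big)\Big).$$

**Proof.** In the new game, the mean time to reach $j_0$ is at most $R_\beta$. So Theorem 3.1(iii) applies with $\kappa=R_\beta$. The new ergodic equation is

$$T(\beta h)+(1-\beta)h_{j_0}\mathbf e=h+\gamma\mathbf e.$$

Substitution shows that each solution satisfies $\bar C=h-h_{j_0}\mathbf e+\gamma\mathbf e/(1-\beta)$. Hence $H=\operatorname{sp}(\bar C)$, and

$$\|C^r-\bar C\|\le d(w^r)+\Delta_r/(1-\beta)\le6\Delta_r/(1-\beta).$$

The new chain is the old one, interrupted by independent jumps to $j_0$ with probability $1-\beta$ per step. Condition on the jump times and apply (1.4) between them. Each jump adds at most $B+1\le2B$ to the bound. Thus (1.4) holds for the new game with the same $B$ and with $1/L'=1/L+2B(1-\beta)$. Since $R_\beta/L'\le R_\beta/L+2B$, the result follows from (3.7). ■

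**A lower bound.** A *local procedure* keeps a record, of arbitrary size, at each state. All records are initially equal. At iteration $n$, the record at $i$ is replaced by a function $\Psi_n$ of that record and of the following data for each control at $i$: the cost, and the distribution of the record at the next state. A Jacobi procedure reads the records from the preceding iteration. A Gauss-Seidel procedure reads the current ones. Between iterations, a common map may be applied to all records. At the end, each state's control is obtained by applying a common map to its record.

All these maps may depend arbitrarily on the whole game, but not on the label $i$. Global normalizations, stepsizes and restart rules are therefore allowed. With a constant initial vector and a common rule for ties, the class includes damped, anchored and restarted relative value iteration, as well as the procedure of Theorem 3.1. The proof below uses the finite speed at which information travels, as do the lower bounds in [11] and [16].

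**Theorem 3.3.** *Let $L\ge2$ be an integer, $H>0$, and $0<\epsilon\le H/(4L)$. There is a deterministic control problem, with a fixed ordering, for which (1.4) holds with this $L$ and $B=1$, (1.3) is solvable, $d(0)=H$, and (3.6) holds with $\kappa=H/\epsilon$. To return an $\epsilon$-optimal control for it, a local Jacobi procedure needs at least $H/(4\epsilon)$ iterations, and a local Gauss-Seidel procedure using that ordering needs at least $H/(4L\epsilon)$ sweeps.*

**Proof.** Let $m$ be the largest multiple of $L$ strictly below $H/(2\epsilon)$. Then $m\ge H/(4\epsilon)$. The states are $o_\sigma$ and $(\sigma,u,l)$, where $\sigma,u\in\{0,1\}$ and $1\le l<m$. At $o_\sigma$, the minimizer chooses $u$ and moves to $(\sigma,u,1)$. The index $l$ then increases by one at each step, and $(\sigma,u,m-1)$ leads to $o_{1-\sigma}$. The cost is $H$ at the two states $(\sigma,\sigma,m-1)$, and zero elsewhere.

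Equation (1.3) holds with $\gamma=0$, with $h=H$ at the states $(\sigma,\sigma,l)$, and with $h=0$ elsewhere. The state $o_0$ is always reached within $2m<H/\epsilon$ steps. By the discussion of (3.6), the solution is unique up to a constant, so $d(0)=H$, and we can take $\kappa=H/\epsilon$.

Give $o_\sigma$ the position $0$ and $(\sigma,u,l)$ the position $l$. Order the states by decreasing residue of the position modulo $L$. A transition is stale exactly when it arrives at a position divisible by $L$. Hence (1.4) holds with $B=1$.

Call two states *twins* if they differ only in $\sigma$. At positions below $m-1$, twins have equal costs, and their successors under the same control are twins. By induction, after $n$ Jacobi iterations, twins at positions $l<m-n$ have equal records.

After $n$ Gauss-Seidel sweeps, the same is true at positions $l<m-nL$. To prove this, use induction on $n$ and, within a sweep, on the ordering. If $L$ does not divide $l+1$, then $l+1<m-nL$, and both successors have already been updated to equal records. If $L$ divides $l+1$, then neither successor has been updated, and their records are equal because $l+1<m-(n-1)L$.

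So, with fewer than $m$ Jacobi iterations or $m/L$ sweeps, the same control $u$ is returned at $o_0$ and $o_1$. The resulting cycle has length $2m$ and contains exactly one state with cost $H$. Its average cost is $H/(2m)>\epsilon$. ■

## IV. Conclusions

Solvability of the ergodic equation is enough for a suitable Gauss-Seidel procedure to converge, whatever the orderings. When the orderings follow the flow in the sense of (1.4), the term $H/\epsilon$ in the work needed for the value and controls is divided by $L$. In the worst case, no local procedure using the given ordering improves on that term by more than a constant factor, and local Jacobi procedures do not obtain the factor $L$. The constant $\kappa$ in the geometric rate is divided by $L$ as well.

We have not shown that the logarithmic terms are necessary, and the absolute constants have not been optimized. When the value depends on the initial state, Theorem 2.1 computes the vanishing discount limit, if it exists, but does not supply strategies.
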